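# Can Detailed Balance Learn What a GNN Policy Can Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva et al. (2025) showed that a GFlowNet fails when its graph neural network (GNN) cannot represent the forward policy. They also proposed look-ahead policies and weighted detailed balance (WDB) losses. We show that a representable policy is not enough when the state flow is also computed by a GNN.

First, consider $n$-vertex graphs of maximum degree two, with a look-ahead policy and a message-passing flow. For one ring-size reward, every function-space stationary point of trajectory balance (TB) is exact. Every such point of every positively weighted WDB loss has total variation error $1-n^{-\Omega(n)}$.

Second, we construct a state graph over sparse attributed graphs on which minimizing TB with six message-passing layers learns every isomorphism-invariant reward. Minimizing WDB there ignores the reward unless the flow network has Weisfeiler–Leman order $\Omega(n)$. With uniform training and backward policies, SubTB($\lambda$) also fails up to linear order, for every fixed $\lambda$.

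Third, take any edge-by-edge construction of these graphs, with reward-independent weights, networks of order $k$ and subtrajectories of length at most $\ell$. The population loss confuses exponentially many nearly disjoint targets unless $k+\ell=\Omega(n)$. This threshold is optimal up to a constant factor.

## 1 Introduction

A GFlowNet (Bengio et al., 2021; 2023) builds an object step by step and is trained to output it with probability proportional to a reward. Only the forward policy is used for sampling. Detailed balance (DB) and subtrajectory balance (SubTB; Madan et al., 2023) also train a *state flow*, which carries the reward back to earlier decisions. Trajectory balance (Malkin et al., 2022) uses no intermediate flows.

Silva et al. (2025) improve two parts of this scheme. Their WDB losses reweight the transitions of DB to speed up training. Their look-ahead (LA) GFlowNets represent policies that ordinary message passing cannot. They name better weights and higher-order GNNs as directions for future work.

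We prove limits on both directions. Earlier impossibility results for GNN-based GFlowNets use targets that the policy cannot sample. In our separations the policy samples the target exactly, and minimizing TB recovers it. The loss of information occurs in the flow network. Two states may call for the same actions and still have very different flows. If the network cannot tell them apart, the difference never reaches the decisions that created it.

Bias caused by such *aliasing* is familiar from temporal-difference learning (Singh et al., 1994). We show that for GNN-based GFlowNets the error can be almost maximal, and that it survives the natural remedies in Table 1. Appendix A discusses related work and Appendix B contains the proofs.

**Table 1: Main results.**

| Remedy | Setting | Error | Result |
|---|---|---|---|
| Any positive WDB weights, with look-ahead | Maximum degree two, 1-WL flow | $1-n^{-\Omega(n)}$ | Thm. 1 |
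| Any positive WDB weights, order up to $cn$ | Parity state graph | $1-2^{-\Omega(n)}$ | Thm. 2 |
| SubTB($\lambda$), fixed $\lambda$, order up to $cn$ | Parity state graph, uniform training and backward policies | $1-2^{-\Omega(n)}$ | Thm. 3 |
| Any construction order, $k+\ell\le cn$ | Population loss, reward-independent weights | $1-2^{-\Omega(n)}$ | Thm. 4 |

## 2 Background

**Notations.** States are graphs on a fixed set of $n$ vertices, which may carry fixed features. Isomorphisms preserve features. The initial state $s_o$ has no edges, each transition adds one edge, and the terminal states $\mathcal X$ are those without children. A reward $R>0$ on $\mathcal X$ defines the target $\pi\propto R$. The forward and backward policies $p_F,p_B$ are positive on all transitions. We write $p_T$ for the law of the terminal state under $p_F$, and TV for total variation distance.

**Balance losses.** A flow is a positive function $F$ on states with $F=R$ on $\mathcal X$. For a path $\sigma=(s_i,\dots,s_j)$ and weights $w\ge0$, put

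$$\Delta(\sigma)=\log\frac{F(s_i)\prod_{i\le t<j}p_F(s_{t+1}|s_t)}{F(s_j)\prod_{i\le t<j}p_B(s_t|s_{t+1})},\qquad \mathcal L_R=\sum_\sigma w(\sigma)\Delta(\sigma)^2. \tag{1}$$

The weights absorb the training distribution. There are three cases of interest.

- A *TB loss* has $w>0$ exactly on complete trajectories.
- A *WDB loss* has $w>0$ exactly on single transitions. This covers every positive weighting $\gamma$ of Silva et al. and every full-support training distribution.
- For trajectories of equal length, *SubTB($\lambda$)* takes $w(\sigma)$ proportional to $\lambda^{j-i}$ times the probability that a training trajectory contains $\sigma$.

Zero TB loss implies $p_T=\pi$ (Malkin et al., 2022). We also use the following standard fact. If $\Delta=0$ on every transition into a non-terminal state, then

$$\Pr[\text{the last transition is }(s,x)]=F(s)\,p_F(x|s)/F(s_o). \tag{2}$$

Indeed, summing the balance equations over the parents of a state shows by induction that each non-terminal $s$ is visited with probability $F(s)/F(s_o)$.

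**The Weisfeiler–Leman (WL) hierarchy.** In each round of the bijective pebble game on two graphs, Spoiler lifts a pair of pebbles and Duplicator names a bijection between the vertex sets. Spoiler then puts the pair on a vertex and its image. Duplicator wins if the pebbles always define a partial isomorphism.

Write $G\equiv_kH$ if Duplicator wins with $k+1$ pairs. This is indistinguishability by $k$-WL, where $k=1$ is color refinement (Cai et al., 1992; Hella, 1996). Message-passing GNNs are bounded by 1-WL, and sufficiently large ones attain it on any finite set of graphs (Xu et al., 2019).

**Models of order $k$.** A flow has *order $k$* if it agrees on $\equiv_k$-equivalent non-terminal states. We view a transition as its source graph with the ends of the new edge marked. A policy has order $k$ if it gives equivalent transitions equal probability.

A *model* is a family $\theta\mapsto(F,p_F,p_B)$. It has order $k$ if $F$ and $p_F$ do, and $p_B$ either does or is fixed. The *full* model of order $k$ contains all such flows and forward policies. Ranging over the children of a state costs two pebbles. Hence LA-GFlowNets have order 3 when their action masks are computable by 1-WL.

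## 3 On the Limits of Weighted Detailed Balance

We begin with a plain valence constraint. The *ring state graph* contains all featureless graphs on $n\ge3$ vertices with maximum degree at most two. Edges may be added in any order until none fits. A *ring reward* has the form $R(x)=\prod_C\omega(|C|)$, where $C$ ranges over the cycles of $x$ and $\omega>0$.

The *ring model* has one free parameter $\log F$ for each 1-WL class of non-terminal states. It has one free logit for each pair consisting of a parent class and a child class. This is an LA-GFlowNet of unlimited width and depth whose policy also receives the parent's pooled embedding. The backward policy is uniform or is given by a 1-WL network, fixed or learned. Stationarity refers to these free parameters.

**Illustration.** Let $n=9$, and suppose the last step closes a triangle. The other six vertices form one of 60 hexagons or one of 10 pairs of triangles. These 70 states are 1-WL equivalent, so they receive the same flow. If (2) applies, the sampler outputs three triangles with probability at most $1/7$, however large their reward. The proof of Theorem 1 shows that WDB always enforces (2) here.

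**Theorem 1 (TB versus WDB on rings).** *The following hold in the ring model.*

1. *For every ring reward, every stationary point of every TB loss has $p_T=\pi$.*
2. *For every reward and every $t\ge1$, every stationary point of every WDB loss satisfies*
$$p_T(x\text{ has more than }t\text{ hexagons})\le\frac{2n}{12^t\,t!}.$$
3. *Let $12$ divide $n$, let $\omega(6)=n^3$, and let $\omega=1$ otherwise. Then every stationary point of every WDB loss satisfies*
$$\mathrm{TV}(p_T,\pi)\ge1-3n\,(4/n)^{n/12}.$$

The last bound exceeds $0.99$ already at $n=48$. The weights may depend on the reward. The theorem also covers rest points of on-policy training, since these are stationary for the weights in force at that point.

## 4 Limits of Higher-Order Flow Networks

A network that sees cycle lengths would repair the ring example. We next give an example that needs linear order.

### 4.1 The parity state graph

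Fix a matrix $A\in\mathbb F_2^{2N\times N}$ with five ones per row such that

$$\text{every sum of }t\le N/2000\text{ distinct rows has at least }t\text{ ones.} \tag{3}$$

Lemma 1 provides one. Let $S_c$ be the support of row $c$. For $b\in\mathbb F_2^{2N}$, define a graph $X_b$ from the parity gadgets of Cai et al. (1992):

- There is a hub $z$, joined to a vertex $z'$.
- Each column $i$ has a cell $V_i=\{a_{i,0},a_{i,1}\}$, whose two vertices are joined to $z$.
- Each row $c$ has a cell $U_c$ of sixteen vertices $u_{c,y}$, one for each $y\in\mathbb F_2^{S_c}$ of parity $b_c$. The vertex $u_{c,y}$ is joined to $a_{i,y_i}$ for every $i\in S_c$.

The feature of a vertex is the name of its cell, with $z$ and $z'$ in cells of their own. The graph has $n=34N+2$ vertices and $m=162N+1$ edges. On a fixed vertex set with these features, let $\mathcal Y$ be the set of graphs isomorphic to some $X_b$.

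The *parity state graph* builds $\mathcal Y$ in three phases.

1. **Pin.** For $i=1,\dots,N$, join $z$ to either vertex of $V_i$. That vertex has *value* 0 and the other has value 1.
2. **Wire.** Process the rows in order. For row $c$, go through $(y_1,\dots,y_4)\in\mathbb F_2^4$ lexicographically. Each time, take any isolated vertex of $U_c$. Join it, in order, to the vertices of values $y_1,\dots,y_4$ and $y_1+\dots+y_4+b_c$ in the five cells indexed by $S_c$. The bit $b_c$ is chosen freely at the row's fifth edge.
3. **Unpin.** For $i=1,\dots,N$, join $z$ to the other vertex of $V_i$. Finally, join $z$ to $z'$.

The bits are easy to read while the pins are in place, which is when the policy needs them. They become hard to read before the reward arrives. From now on, $k,\ell\ge1$ are integers with

$$k+2\ell+1\le N/20000. \tag{4}$$

**Theorem 2 (WDB ignores the reward).** *The following hold on the parity state graph.*

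1. *For every isomorphism-invariant reward, zero TB loss is attained with uniform $p_B$ and forward logits that depend only on the six-round 1-WL colors of the new edge's ends.*
2. *Let $k$ satisfy (4) with $\ell=1$. Take any model whose flows have order $k$; its policies may be arbitrary. Suppose it contains the uniform policies combined with every flow that depends only on the number of edges of a non-terminal state. Then, for every reward, every WDB loss attains its minimum, and every minimizer samples uniformly from $\mathcal Y$.*

*For some isomorphism-invariant reward, all these WDB minimizers therefore have $\mathrm{TV}(p_T,\pi)\ge1-2^{1-N}$.*

### 4.2 Application to subtrajectory balance

SubTB($\lambda$) includes the TB term, so some of the reward does reach the policy. The remaining terms shrink its effect, much as a higher temperature would.

**Theorem 3 (SubTB shrinks the log-reward).** *Assume (4). On the parity state graph, use the full model of order $k$, uniform $p_B$, and training trajectories from the uniform forward policy. There are isomorphism-invariant signs $\chi_1,\dots,\chi_N\colon\mathcal Y\to\{\pm1\}$ with the following property. For $R=\exp\sum_a\chi_a$ and every $\lambda>0$, SubTB($\lambda$) attains its minimum, and every minimizer has*

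$$p_T\propto\exp\sum_a\alpha_a\chi_a,\qquad0\le\alpha_a\le\alpha:=\frac{\lambda^\ell}{1+\lambda+\dots+\lambda^\ell}.$$

*Moreover, $\mathrm{TV}(p_T,\pi)\ge1-2\exp(-N(1-\alpha)^2/50)$.*

Here the loss uses subtrajectories of all lengths, and $\ell$ is a free parameter of the bound. Since $1-\alpha\ge1/(1+\lambda)$, the error tends to one whenever $\lambda=o(\sqrt n)$. For $\lambda\le1$, we have $\alpha\le1/(\ell+1)$.

## 5 A Lower Bound for Every Construction Order

The parity state graph hides the bits on purpose, so one might try to build the same graphs in another order. However, every graph a few edges short of $\mathcal Y$ hides almost all of this information. The next result covers every construction order, including the state graph that allows any $m$ edges to be added.

**Theorem 4 (Short subtrajectories do not determine the target).** *Assume (4). Take any state graph whose terminal set contains $\mathcal Y$, and any model of order $k$. Let the weights $w\ge0$ be independent of the reward and vanish on paths of more than $\ell$ transitions.*

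*For every $\varepsilon>0$, there are $2^{N-1}$ isomorphism-invariant rewards $R_j$ such that:*

1. *each target $\pi_j$ puts mass at least $1-\varepsilon$ on its own isomorphism class in $\mathcal Y$, and these classes are distinct;*
2. *each $\mathcal L_{R_j}$ differs from the loss of the constant reward $1$ by a number independent of $\theta$.*

*Consequently, any procedure that sees the reward only through the loss up to an additive constant has expected TV error at least $1-\varepsilon-2^{1-N}$ on one of these rewards.*

Such procedures include exact gradient descent and exact minimization, provided initialization and tie-breaking do not use the reward.

**Sharpness.** Escaping Theorem 4 requires $k+\ell=\Omega(n)$. On the parity state graph, either resource suffices at linear size. Length $\ell=m<5n$ permits TB, which succeeds by Theorem 2. At order $k=n$, equivalence is isomorphism. The full model then contains the balanced flow and policy of every invariant reward, so every WDB minimizer is exact.

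## 6 Conclusions, Limitations, and Broader Impact

**Conclusions.** What a GFlowNet learns depends on the expressiveness of its flow network, even though that network is discarded after training. A policy computed by six message-passing layers may need a flow of linear WL order. No positive reweighting of detailed balance closes this gap.

**Limitations.** Our results concern population losses. They do not address gradient variance or training speed, where local losses may have the advantage. Finite networks may have stationary points beyond those in Theorem 1.

Theorems 2–4 use vertex features and very large constants. Theorem 3 assumes uniform training trajectories, and Theorem 4 assumes reward-independent weights. The bounds do not apply to flows that receive vertex identifiers, random features, the trajectory's history, or intermediate energies (Pan et al., 2023).

**Broader impact.** When a graph GFlowNet is trained with DB or SubTB, an expressiveness analysis should cover the flow as well as the policy.

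## References

- C. Allen et al. Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*, 2024.
- A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. *J. Logic and Computation*, 2019.
- E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *JACM*, 2001.
- E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Y. Bengio et al. GFlowNet foundations. *JMLR*, 2023.
- D. Bertsekas. A counterexample to temporal differences learning. *Neural Computation*, 1995.
- J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- T. da Silva, E. S. Whitammer, and S. Lahlou. Path-dependent discrete amortized inference. arXiv:2608.08644, 2026a.
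- T. da Silva, A. H. Souza, and S. Lahlou. A unifying framework for mixtures of GFlowNets. arXiv:2610.07562, 2026b.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- R. Hu, Y. Chen, Z. Li, and L. Huang. Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711, 2026.
- H. Kim, S. Lee, and M. Oh. Symmetry-aware GFlowNets. arXiv:2506.02685, 2025.
- K. Madan et al. Learning GFlowNets from partial episodes for improved convergence and stability. *ICML*, 2023.
- N. Malkin, M. Jain, E. Bengio, C. Sun, and Y. Bengio. Trajectory balance: improved credit assignment in GFlowNets. *NeurIPS*, 2022.
- L. Pan, N. Malkin, D. Zhang, and Y. Bengio. Better training of GFlowNets with local credit and incomplete trajectories. *ICML*, 2023.
- T. Silva et al. When do GFlowNets learn the right distribution? *ICLR*, 2025.
- S. Singh, T. Jaakkola, and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.
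- K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Related Works

**Expressiveness of GFlowNets.** Silva et al. (2025) and Kim et al. (2025) exhibit actions that a GNN policy cannot separate. Later work enlarges the policy class through memory (da Silva et al., 2026a) or random features (da Silva et al., 2026b). These expressiveness results ask whether a correct policy exists. We know of no earlier separation of TB from WDB or SubTB in terms of WL order.

**Training theory.** Hu et al. (2026) bound the error at a stationary point by a residual that measures the incompleteness of the parameterization. They show that it vanishes for tabular models, and our change of coordinates in Section B.1 is a relative of that argument. Theorem 1 shows that, for DB, their residual cannot be replaced by the approximation error of the policy alone.

**Aliasing.** Bootstrapped and Monte Carlo value estimates are known to disagree under partial observation or function approximation (Singh et al., 1994; Bertsekas, 1995; Allen et al., 2024). This is the mechanism behind our examples.

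**WL lower bounds.** The gadgets are due to Cai et al. (1992). The use of expanding parity systems follows Ben-Sasson and Wigderson (2001) and Atserias and Dawar (2019). Lemmas 1 and 2 are standard arguments from this literature, included for completeness.

## B Proofs

### B.1 Proof of Theorem 1

**Profiles.** A state is a disjoint union of cycles and paths, where an isolated vertex counts as a path. Its *profile* $P$ is the multiset of the orders of its paths. Under 1-WL, all cycle vertices receive one color, and the color of a path vertex records its distances to the two ends. Thus the 1-WL classes are exactly the profiles.

A state is terminal exactly when its profile is $\emptyset$, $\{1\}$ or $\{2\}$. A transition joins two paths or closes one. The profiles $(P,P')$ of parent and child determine which happens and the orders involved. The number $\nu(P,P')$ of children with profile $P'$ depends only on $(P,P')$. So do $p_F$ and $p_B$.

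**Coordinates.** Freeze $p_B$ at its value at the stationary point. Put $\phi(P,P')=\log(F(s)p_F(s'|s))$. These numbers can be varied freely, by taking them as logits and setting

$$F(P)=\sum_{P'}\nu(P,P')e^{\phi(P,P')}.$$

The only redundancy in the original parameters is a shift of the logits at each $P$. The point is therefore stationary in $\phi$. Define

$$\delta(P,P')=\phi(P,P')-\log p_B(s|s')-\begin{cases}\log F(P')&P'\text{ non-terminal},\\0&P'\text{ terminal}.\end{cases}$$

The value $F(P')$ depends only on the coordinates $\phi$ of later transitions. Solving backward from the terminal states shows that $\phi\mapsto\delta$ is a smooth bijection with a smooth inverse. So the point is stationary in $\delta$.

A transition into a non-terminal state has residual $\delta(P,P')$. A transition into a terminal state $x$ has residual $\delta(P,P')-\log R(x)$.

**Part 1.** Residuals add along paths. A TB loss is therefore a convex quadratic in $\delta$, and its stationary points are global minimizers. It remains to show that the minimum is zero.

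Define $F^*=R$ on $\mathcal X$ and $F^*(s)=\sum_{s'}F^*(s')p_B(s|s')$ elsewhere. Let $\Omega(s)$ be the product of $\omega(|C|)$ over the cycles of $s$. The ratio $\Omega(s')/\Omega(s)$ depends only on $(P,P')$. By backward induction, $F^*(s)/\Omega(s)$ depends only on $P$. Hence

$$p_F^*(s'|s)=F^*(s')p_B(s|s')/F^*(s)$$

depends only on $(P,P')$ and belongs to the model. Together with $F(s_o)=F^*(s_o)$, it has zero TB loss.

**Part 2.** Let $P'$ be non-terminal. In a WDB loss, the coordinate $\delta(P,P')$ occurs only through a positive multiple of its square. It therefore vanishes at a stationary point, and (2) applies. The probability of a last transition thus depends only on its profiles.

Condition on the last edge and on the path components of the last non-terminal state. The remaining $r\le n$ vertices carry a 2-regular graph. All choices of that graph give the same profiles, so it is uniformly distributed.

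If $r<6t$, it has fewer than $t$ hexagons. Otherwise there are at least $r!/(2r)$ such graphs, as the Hamiltonian cycles show. Orienting cycles shows that there are at most $j!$ 2-regular graphs on $j$ vertices. So the number with at least $t$ hexagons is at most

$$\frac{r!}{(r-6t)!\,12^t\,t!}\,(r-6t)!=\frac{r!}{12^t\,t!}.$$

Their proportion is at most $2n/(12^tt!)$. The last edge creates at most one further hexagon.

**Part 3.** Put $t=n/12$. Each terminal graph can be encoded by a permutation, with a leftover vertex as a fixed point and a leftover edge as a transposition. Hence $\#\mathcal X\le n!$. Exactly $n!/(12^{2t}(2t)!)$ terminal graphs consist of $2t$ hexagons. Therefore

$$\pi(\text{at most }t\text{ hexagons})\le\frac{12^{2t}(2t)!}{n^{3t}}\le\frac{(2n)^{2t}}{n^{3t}}=(4/n)^t.$$

By Part 2 and $t!\ge(t/e)^t$, the complementary event has $p_T$-probability at most $2n(e/n)^t$. The two bounds sum to at most $3n(4/n)^t$. ∎

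### B.2 Lemmas on the parity graphs

**Lemma 1 (Expansion).** *For $N\ge5$, a matrix satisfying (3) exists.*

*Proof.* Choose the supports independently and uniformly. For $1\le t\le N/2000$, the probability that some $t$ rows are supported within $3t$ columns is at most

$$\binom{2N}{t}\binom N{3t}\left(\frac{3t}N\right)^{5t}\le\left(\frac{18e^4t}N\right)^t<2^{-t}.$$

These probabilities sum to less than one. So for some matrix, any $t\le N/2000$ rows cover at least $3t$ columns. If $u$ columns are covered exactly once, then $5t\ge u+2(3t-u)$. Thus $u\ge t$, and each of these columns contributes a one to the sum. ∎

For $f\in\mathbb F_2^N$, the *shift by $f$* fixes $z,z'$ and maps

$$a_{i,\xi}\mapsto a_{i,\xi+f_i},\qquad u_{c,y}\mapsto u_{c,\,y+f|_{S_c}}.$$

It is an isomorphism $X_b\to X_{b+Af}$. Conversely, any isomorphism acts on the cells $V_i$ as some shift $f$, and so changes the parity of row $c$ by $(Af)_c$. The isomorphism classes in $\mathcal Y$ thus correspond to the cosets of $\operatorname{im}A$. Their number $M$ satisfies $2^N\le M\le4^N$.

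**Lemma 2 (Few missing edges).** *Assume (4). Let $D$ be a set of at most $\ell$ edges of $X_b$. There is a partial isomorphism $\psi$ from the ends of $D$ into $X_0$ such that*

$$X_b-D\equiv_kX_0-\psi(D).$$

*This remains true if the ends of one $e\in D$ and of $\psi(e)$ are marked.*

*Proof.* For a set $T$ of rows, write $A_T$ for their sum and $b_T=\sum_{c\in T}b_c$. For a set $J$ of at most $N/4000$ columns, let

$$\mathcal T_J=\{T:\ |T|\le N/2000,\ \operatorname{supp}A_T\subseteq J\}.$$

By (3), each member has size at most $|J|$. So $\mathcal T_J$ is closed under symmetric difference. Again by (3), the linear map $T\mapsto A_T$ is injective on it. Hence $A_T\mapsto b_T$ is a well-defined linear functional on the subspace $E_J=\{A_T:T\in\mathcal T_J\}$ of $\mathbb F_2^J$.

Call $f\in\mathbb F_2^J$ *good* if $\langle A_T,f\rangle=b_T$ for all $T\in\mathcal T_J$. The empty assignment is good, and restrictions of good assignments are good.

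Suppose $J\subseteq J'$ and $|J'|\le N/4000$. Then $E_{J'}\cap\mathbb F_2^J=E_J$. For a good $f$ on $J$, the functional $\langle\cdot,f\rangle$ on $\mathbb F_2^J$ and the functional on $E_{J'}$ agree on this intersection. They have a common linear extension to $\mathbb F_2^{J'}$. So $f$ extends to a good assignment on $J'$.

Give $V_i$ the *scope* $\{i\}$, give $U_c$ the scope $S_c$, and give $z,z'$ the empty scope. Play on $X_b$ and $X_0$ with $k+2\ell+1$ pebble pairs. By (4), the scopes of that many vertices cover at most $N/4000$ columns.

Duplicator maintains a good $f$ on the union of the pebbled scopes, such that each pebbled vertex is matched with its shift by $f$. When a pair is lifted, she restricts $f$. For each cell separately, she extends $f$ to that cell's scope and maps the cell by the resulting shift. Since $\{c\}\in\mathcal T_J$ whenever $S_c\subseteq J$, this sends assignments of parity $b_c$ to assignments of parity 0. She has therefore named a bijection.

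After Spoiler picks a vertex, she keeps the extension for its cell. A common shift preserves features, equality and adjacency, so she wins.

Now let Spoiler place at most $2\ell$ pebbles on the ends of $D$ and never move them. They define $\psi$. Any partial isomorphism extending $\psi$ remains one after $D$ and $\psi(D)$ are deleted and the marks are added. So Duplicator wins on the modified graphs with the remaining $k+1$ pairs. ∎

### B.3 Proof of Theorem 2

All states with the same number of edges have the same number of children. A state just after one of the $N$ unpinning steps has two parents, because either vertex of the cell could have been the pin. Every other state except $s_o$ has one parent. Under uniform $p_B$, every complete trajectory therefore has backward probability $2^{-N}$.

**Part 1.** Let $q(b)\propto R(X_b)$. At a step that chooses no bit, the allowed actions are related by automorphisms of the state. Any color-based policy is uniform there.

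Consider the step that chooses $b_c$. The vertex being wired is adjacent to four vertices of value 0. Successive rounds of 1-WL determine the following information.

1. Each vertex of each $V_i$ knows its value.
2. Each wired vertex of an earlier cell $U_{c'}$ knows $b_{c'}$.
3. For each $c'<c$, some vertex of value 0 knows $b_{c'}$.
4. The hub knows $b_1,\dots,b_{c-1}$.
5. Every vertex of value 0 knows these bits.
6. The vertex being wired knows these bits.

The other end of a candidate edge knows its own value, which is the proposed $b_c$. We may therefore use $\log q(b_c\mid b_1,\dots,b_{c-1})$ as the logit.

A trajectory with bits $b$ now has forward probability proportional to $q(b)$, and it ends in a copy of $X_b$. Its backward probability is constant. A suitable $F(s_o)$ gives zero TB loss.

**Part 2.** By Lemma 2 with $D=\{zz'\}$, all states with $m-1$ edges are $\equiv_k$-equivalent. They share one flow value $f$. The last transition has $p_F=p_B=1$, so

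$$\mathcal L_R=\mathcal L_{\rm int}+\sum_{x\in\mathcal Y}w_x(\log f-\log R(x))^2,$$

where $w_x>0$ and $\mathcal L_{\rm int}\ge0$ collects the other transitions. Let $f^*$ minimize the second term.

Take uniform policies and a flow depending only on the number of edges. Start from $f^*$ and solve the balance equations backward. This is possible because the numbers of children and parents depend only on the number of edges. The result lies in the model and has $\mathcal L_{\rm int}=0$ and $f=f^*$.

Thus the minimum is attained, and every minimizer has $\mathcal L_{\rm int}=0$. By (2), $p_T(x)=f^*/F(s_o)$ for every $x\in\mathcal Y$.

Finally, the uniform forward policy makes both $b$ and $x$ uniform. So each isomorphism class has uniform mass $1/M\le2^{-N}$. Let $R=8^N$ on one class and $R=1$ elsewhere. Since $M\le4^N$, the target gives that class mass at least $1-2^{-N}$. ∎

### B.4 Proof of Theorem 3

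Choose linearly independent $g_1,\dots,g_N\in\mathbb F_2^{2N}$ with $g_a^\top A=0$, and put $\chi_a(b)=(-1)^{g_a\cdot b}$. These characters are constant on cosets of $\operatorname{im}A$, so they define invariant signs on $\mathcal Y$. They are independent and unbiased under the uniform distribution.

**Coordinates.** Let $s_j^b\subseteq X_b$ be the state after $j$ steps with pins $a_{i,0}$ and bits $b$. Every trajectory with bits $b$ is isomorphic to this one. Put

$$v_j(b)=\log F(s_j^b)+\sum_{j\le i<m}\log\frac{p_F(s_{i+1}^b|s_i^b)}{p_B(s_i^b|s_{i+1}^b)}.$$

Then $v_m=\sum_a\chi_a$. Up to a positive factor, the loss is

$$\sum_{i<j}\lambda^{j-i}\,\mathbb E_b\,(v_i(b)-v_j(b))^2,\qquad b\text{ uniform}.$$

Wiring ends at step $h=161N$. States with different numbers of edges are inequivalent, so their flows can be chosen independently. The attainable tuples $(v_j)$ are exactly those described below.

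- The function $v_0$ is arbitrary. It equals $\log F(s_o)+\log q(b)$ plus a constant, where $q$ is the policy's law on bits. By Section B.3, every positive $q$ is attainable.
- For $0<j\le h$, the difference $v_j-v_0$ is an arbitrary function of the bits chosen so far. Those bits determine the state up to isomorphism, and 1-WL recovers them.
- For $h<j<m$, the function $v_j$ is $\log F(s_j^b)$ plus a constant. It is an arbitrary function of the class of $b$ under the relation $b\sim_jb'\iff s_j^b\equiv_ks_j^{b'}$.

**The classes are cosets.** For $j>h$ we have $s_j^b=X_b-D_j$, where $D_j$ consists of $m-j$ edges at $z$ and does not depend on $b$. A feature-preserving partial injection from $s_j^b$ to $s_j^{b'}$ is a partial isomorphism exactly when two conditions hold:

- it respects adjacency to $z$;
- whenever it maps $u_{c,y}\mapsto u_{c,y'}$ and $a_{i,\xi}\mapsto a_{i,\xi'}$ with $i\in S_c$, we have $y_i+y_i'=\xi+\xi'$.

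Given $g\in\mathbb F_2^{2N}$, add $g_c$ to the last coordinate of every assignment in $U_c$, on both sides. This identifies the vertex sets with those of $s_j^{b+g}$ and $s_j^{b'+g}$ and leaves both conditions unchanged. Winning strategies transfer, so $\sim_j$ is translation invariant. Its classes are the cosets of a subgroup $H_j$.

Let $m-\ell\le j<m$. By Lemma 2, $s_j^b\equiv_kX_0-\psi(D_j)$. Some shift $f$ carries $\psi(D_j)$ back to $D_j$, so the latter graph is isomorphic to $s_j^{Af}$. Hence $b+Af\in H_j$. Taking $b$ with $\chi_a(b)=-1$ shows that $\chi_a$ is nontrivial on $H_j$.

**One character at a time.** All the constraints above are diagonal in the Fourier basis. By Parseval's identity, the problem splits over characters $\chi$. With $t_j=\hat v_j(\chi)$, we minimize $\sum_{i<j}\lambda^{j-i}(t_i-t_j)^2$ subject to:

- $t_m=1$ if $\chi$ is one of the $\chi_a$, and $t_m=0$ otherwise;
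- $t_j=t_0$ if $j\le h$ and $\chi$ involves a bit not chosen by step $j$;
- $t_j=0$ if $h<j<m$ and $\chi$ is nontrivial on $H_j$.

The terms involving $t_m$ make this quadratic strictly convex, so the minimizer is unique. If $t_m=0$, the minimizer is zero.

For $\chi=\chi_a$ we have $t_{m-\ell}=\dots=t_{m-1}=0$. Hence, for $i<m-\ell$,

$$\sum_{j=m-\ell}^m\lambda^{j-i}(t_i-t_j)^2=\kappa_i(t_i-\alpha)^2+\text{constant},\qquad\kappa_i>0.$$

Clip every $t_i$ with $i<m-\ell$ to the interval $[0,\alpha]$. This preserves the constraints. It increases neither the displayed sums nor the distances among the clipped values. By uniqueness, the minimizer already has $\alpha_a:=t_0\in[0,\alpha]$.

Thus $q\propto\exp\sum_a\alpha_a\chi_a$. This function is isomorphism invariant, so by Section B.3 it also describes $p_T$.

**Total variation.** Under $\pi$, the signs are independent with mean $\tanh1$. Under $p_T$, they are independent with means at most $\tanh\alpha$. The gap $d=\tanh1-\tanh\alpha$ is at least $0.4(1-\alpha)$.

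Compare the average sign with the midpoint of $\tanh\alpha$ and $\tanh1$. By Hoeffding's inequality, each law falls on the wrong side with probability at most $e^{-Nd^2/8}\le e^{-N(1-\alpha)^2/50}$. ∎

### B.5 Proof of Theorem 4

For $r\in\mathbb R^M$, let $\log R$ equal $r_i$ on the $i$th isomorphism class of $\mathcal Y$ and zero on all other terminal states. Only paths ending in $\mathcal Y$ involve $r$. If such a path $\sigma$ ends in class $i(\sigma)$, its residual has the form $G_\sigma(\theta)-r_{i(\sigma)}$. Thus

$$\mathcal L_R(\theta)-\mathcal L_1(\theta)=-2\sum_\sigma w(\sigma)\,r_{i(\sigma)}\,G_\sigma(\theta)+\text{constant}. \tag{5}$$

Each $G_\sigma$ is a signed sum of terms $\log F(s)$, $\log p_F(s'|s)$ and $\log p_B(s|s')$. If $w(\sigma)>0$, each such $s$ is a member of $\mathcal Y$ with at most $\ell$ edges deleted. A fixed $p_B$ contributes only constants.

By Lemma 2, each of these states is equivalent to some $X_0-D$ with $|D|\le\ell$. Each of these transitions is equivalent to such a graph with the ends of one edge of $D$ marked. Since the model has order $k$, the number $W$ of distinct nonconstant functions of $\theta$ among the terms satisfies

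$$W\le(2\ell+1)\sum_{j\le\ell}\binom mj\le\left(\frac{3em}\ell\right)^\ell\le2^{N/1000}.$$

For the last step, the middle expression increases with $\ell$ in this range, $\ell\le N/40000$, $m\le163N$, and $3e\cdot163\cdot40000<2^{26}$.

In (5), the coefficient of each of these $W$ functions is a linear form in $r$. Let $K$ be the common kernel of these forms. It has codimension at most $W$, and for $r\in K$ the difference (5) is independent of $\theta$.

Let $\Pi$ be the orthogonal projection onto $K$. Since $\sum_j(1-\Pi_{jj})\le W$, at least $M-10W\ge2^{N-1}$ indices have $\Pi_{jj}\ge0.9$. For each such $j$,

$$\sum_{i\ne j}\Pi_{ij}^2=\Pi_{jj}-\Pi_{jj}^2\le0.09,$$

so $|\Pi_{ij}|\le0.3$ for $i\ne j$.

Define $R_j$ by $r=\beta\,\Pi e_j$ with $\beta>0$. Its log-reward is at least $0.9\beta$ on class $j$ and at most $0.3\beta$ on every other terminal state. The target mass outside class $j$ is at most $\#\mathcal X\,e^{-0.6\beta}$, which is at most $\varepsilon$ for large $\beta$. This proves both numbered claims.

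A procedure that sees the loss only up to a constant has the same output distribution for all these rewards. Their classes are disjoint, so one of them, say class $j$, has expected sampling probability at most $2^{1-N}$. For $R_j$, the expected TV error is at least $1-\varepsilon-2^{1-N}$. ∎
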